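# Superlinear convergence of a Separable Augmented Lagrangian Algorithm by scaling alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the separable augmented Lagrangian algorithm (SALA, a form of ADMM) for convex programs with $p\ge2$ subproblems and $m$ linear coupling constraints. We give a randomized rule that computes one scaling matrix per subproblem from past iterates and changes nothing else in the iteration. The iterates converge whenever a primal-dual solution exists. Call a solution regular if the proximal maps are differentiable there, with a quadratic remainder, and the linearized optimality system is invertible. This allows nonsmooth costs and active constraints. At a regular solution, convergence almost surely has an R-order $q>1$ independent of $p$, with $\ln q\sim(\ln m)/m$ for large $m$. We also bound the order of every method that calls the subproblems in parallel without access to their Hessians. The ratio of the logarithms of the two orders tends to 1 as $m,p\to\infty$.

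**Keywords:** Augmented Lagrangian, Decomposition, Order of convergence

**Résumé**

Nous proposons une règle aléatoire de choix des matrices d'échelle de l'algorithme SALA. Sur un problème convexe, la méthode converge dès qu'une solution primale-duale existe. Si cette solution est régulière, la convergence est presque sûrement superlinéaire, d'un ordre indépendant du nombre de sous-problèmes. Nous majorons aussi l'ordre de toute méthode de décomposition parallèle sans accès aux hessiens.

**Mots clés :** Lagrangien augmenté, Décomposition, Ordre de convergence

## Introduction

The method of multipliers becomes superlinear, under second-order conditions, when its penalty tends to infinity [Roc76]. Its separable version SALA [HMD97, MOD95] loses this property. A large parameter speeds up the multipliers but freezes the allocations, and a small one does the opposite, so the usual advice is to seek a compromise [MDBH00].

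Lenoir and Mahey [LM07] gave each subproblem its own scaling matrix. For twice differentiable costs, they showed that matching the Hessian at the solution gives the rate $1/2$, and a superlinear rate if one also moves to the Peaceman–Rachford relaxation. Since that Hessian is unknown, they proposed secant updates, for which they proved convergence but no rate. This leaves open whether a scaling computed from the iterates can give superlinear convergence, especially when constraints in the subproblems leave no Hessian to match.

Later work on scaling has optimized linear rates [GB17], or proved convergence for adaptive penalties kept in a bounded range [XFG17, LT19]. Per-constraint penalties have been developed for quadratic programs [VG25, ZJ26, Acc26]. Superlinear convergence has been obtained by adding a different step to the splitting: a second-order coordination problem in ALADIN [HFD16], a Broyden direction in SuperMann [TP19], or a learned preconditioner for the residual [ZGU26]. We know of no proof that scaling alone suffices for general nonsmooth subproblems.

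We obtain the following results for the unrelaxed iteration, with exact subproblem solutions.

- On smooth strongly convex problems, scalings that are bounded together with their inverses give at best linear convergence (Proposition 2.1).
- A rule that alternates very large and very small multiples of the estimated curvature converges on every convex problem with a primal-dual solution (Theorem 4.1).
- At a regular solution, its error is almost surely at most $\exp(-cq^k)$ for large $k$. The order $q>1$ is independent of $p$, and $\ln q\sim(\ln m)/m$ (Theorem 5.1). Regularity is generic for semialgebraic problems.
- No parallel decomposition method without Hessians can guarantee an order above a number $\bar q$ with $\ln\bar q\le(1+o(1))\frac p{p-1}\frac{\ln m}m$ (Theorem 6.1).

Thus, when $m$ and $p$ are large, choosing the scaling is enough to make SALA asymptotically as fast as any such method.

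Several ingredients are borrowed. Alternating between prices and allocations recalls cross decomposition [VR83]. Sending the weights of active and inactive constraints to opposite extremes appears in [VG25]. Blockwise secant estimates go back to [GT82], and the reuse of one estimate for many steps to Shamanskii and Brent [Bre73]. Our safeguard is a quasi-Fejér argument as in [TP19]. The lower bound adapts the random matrix technique of [BHSW20] to a question studied in one variable in [BWW73].

Section 1 sets up the iteration. Sections 2 and 3 compare bounded and alternating scalings. The rule is stated in section 4, its order is established in section 5, and section 6 contains the lower bound.

## 1 Separable problems and the scaled iteration

### 1.1 The iteration

We minimize $\sum_{i=1}^pf_i(x_i)$ subject to $\sum_ig_i(x_i)=0$, where $p\ge2$, the $f_i$ are convex and the $g_i$ are affine with values in $\mathbb R^m$. Put $F_i(y_i)=\inf\{f_i(x_i):g_i(x_i)=y_i\}$, and assume throughout that these convex functions are proper and lower semicontinuous. The problem is then to minimize $F(y)=\sum_iF_i(y_i)$ over

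$$\mathcal A=\Big\{y\in(\mathbb R^m)^p:\sum_iy_i=0\Big\}.$$

A *state* is a pair of allocations $y\in\mathcal A$ and prices $u=(v,\dots,v)\in\mathcal A^\perp$. We identify it with $s=y+u$. It is a *solution* if $u\in\partial F(y)$.

Let $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_p)$ be symmetric positive definite, and write $\|z\|_\Lambda^2=\langle z,\Lambda z\rangle$.

> **Algorithm 1. One iteration of SALA with global scaling**
>
> 1. For all $i$: $\ \tilde y_i=\arg\min_z\ F_i(z)-\langle v,z\rangle+\frac12\|z-y_i\|^2_{\Lambda_i}$.
> 2. $\zeta=\big(\sum_j\Lambda_j^{-1}\big)^{-1}\sum_j\tilde y_j$.
> 3. For all $i$: $\ y_i^+=\tilde y_i-\Lambda_i^{-1}\zeta$. Set $v^+=v-\zeta$.

This is Algorithm 4 of [LM07], after restoring a factor $1/2$ and an inverse that are misprinted there. Define

$$d=\tilde y-y,\qquad \tilde u=u-\Lambda d\in\partial F(\tilde y),\qquad \tilde s=\tilde y+\tilde u=s+(I-\Lambda)d.$$

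Then $y^+$ is the projection of $\tilde y$ on $\mathcal A$ for $\|\cdot\|_\Lambda$, and $u^+$ is the projection of $\tilde u$ on $\mathcal A^\perp$ for $\|\cdot\|_{\Lambda^{-1}}$.

Let $P=(I+\partial F)^{-1}$, so that $\tilde y=P(\tilde s)$, and let $\Pi_V$ denote the orthogonal projector on $V$. The *residual*

$$w(s)=P(s)-\Pi_{\mathcal A}s$$

vanishes exactly at the solutions. It is 1-Lipschitz, being half the difference of the nonexpansive maps $2P-I$ and $2\Pi_{\mathcal A}-I$.

For $\Lambda=I$ we have $d=w(s)$, and the iteration is firmly nonexpansive [MOD95]. Along it, $\|w\|$ is nonincreasing and tends to zero if a solution exists.

### 1.2 Elementary estimates

Write $|(y,u)|_\Lambda^2=\|y\|_\Lambda^2+\|u\|_{\Lambda^{-1}}^2$. When a solution $s^*$ is fixed, we may assume $s^*=0$ by replacing $F$ with $F(y^*+\cdot)-\langle u^*,\cdot\rangle$.

**Lemma 1.1.** *Let the spectrum of $\Lambda$ lie in $[1/\ell,\ell]$. Then*

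$$\frac{\|w(s)\|}{2\sqrt\ell}\le\|d\|_\Lambda\le2\sqrt\ell\,\|w(s)\|,\qquad\|s^+-s\|\le2\ell\|w(s)\|.\tag{1}$$

*If $0$ is a solution, then*

$$|s^+|_\Lambda\le|(\tilde y,\tilde u)|_\Lambda\le|s|_\Lambda.\tag{2}$$

*Proof.* The pairs $(y+w,u-w)$ and $(y+d,u-\Lambda d)$ lie in the graph of $\partial F$. By monotonicity,

$$\|w\|^2+\|d\|_\Lambda^2\le\langle w,(I+\Lambda)d\rangle\le2\sqrt\ell\,\|w\|\,\|d\|_\Lambda.$$

The splitting $d=(y^+-y)+\Lambda^{-1}(u-u^+)$ is $\Lambda$-orthogonal, so $|s^+-s|_\Lambda=\|d\|_\Lambda$. This proves (1).

The first inequality in (2) holds because $y^+$ and $u^+$ are projections. The second follows from $\tilde u+\Lambda\tilde y=u+\Lambda y$ and $\langle\tilde y,\tilde u\rangle\ge0=\langle y,u\rangle$. □

### 1.3 Regular solutions

**Definition 1.1.** A solution $s^*$ is *regular* if there is a symmetric block-diagonal matrix $B$, with $0\preceq B\preceq I$, such that

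$$P(s)=P(s^*)+B(s-s^*)+O(\|s-s^*\|^2)\tag{3}$$

and $B-\Pi_{\mathcal A}$ is invertible.

For $y\in\mathcal A$ and $u\in\mathcal A^\perp$ we have

$$\langle(B-\Pi_{\mathcal A})(y+u),u-y\rangle=\langle y,(I-B)y\rangle+\langle u,Bu\rangle.$$

Invertibility is therefore equivalent to the existence of $\gamma>0$ with

$$\langle y,(I-B)y\rangle\ge\gamma\|y\|^2\ \text{ on }\mathcal A,\qquad\langle u,Bu\rangle\ge\gamma\|u\|^2\ \text{ on }\mathcal A^\perp.\tag{4}$$

Near a regular solution, $\|w(s)\|$ and $\|s-s^*\|$ are comparable. As the solution set is convex, a regular solution is unique.

If $F$ has a Lipschitz positive definite Hessian $H$, then $B=(I+H(y^*))^{-1}$ and the solution is regular. The definition also allows the eigenvalues $1$ and $0$, which correspond to flat directions and to kinks or active constraints. It holds generically for linear, quadratic and semidefinite subproblems, by the following standard argument (compare [DIL16]).

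**Proposition 1.1.** *Let the $F_i$ be semialgebraic. For almost every $(b,c)$, the problem of minimizing $F(y)-\langle c,y\rangle$ subject to $\sum_iy_i=b$ has either no primal-dual solution or a regular one.*

*Proof.* After translation, the solutions are given by $w(s)=(b,\dots,b)/p-\Pi_{\mathcal A}c$. The right side is a surjective linear function of $(b,c)$. The semialgebraic map $P$ is $C^2$ outside a closed null set, and the image of that set under the Lipschitz map $w$ is null. The critical values of $w$ elsewhere form a null set by Sard's theorem. At the remaining points, $B=\nabla P$ has the required properties because $P$ is the nonexpansive gradient of a separable convex function. □

## 2 The limits of bounded scalings

**Proposition 2.1.** *Let $F$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. If the spectrum of $\Lambda$ lies in $[1/\ell,\ell]$, then*

$$\|s^+-s^*\|\ge\frac{\|s-s^*\|}{2\ell(L+1/\mu)}.$$

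*Proof.* Take $s^*=0$ and $z=(\tilde y,\tilde u)$. The hypotheses give $\|z\|^2\le(L+1/\mu)\langle\tilde y,\tilde u\rangle$. The vectors $\tilde y-y^+\in\Lambda^{-1}\mathcal A^\perp$ and $\tilde u-u^+\in\Lambda\mathcal A$ are orthogonal, whence

$$\langle\tilde y,\tilde u\rangle=\langle y^+,\tilde u\rangle+\langle\tilde y,u^+\rangle\le\|s^+\|\,\|z\|.$$

Finally, $\|s\|\le\sqrt\ell\,|s|_\Lambda=\sqrt\ell\,\|\tilde u+\Lambda\tilde y\|_{\Lambda^{-1}}\le2\ell\|z\|$. □

In particular, scalings with an invertible limit, as required in [LM07, section 7], cannot make Algorithm 1 superlinear on these problems.

**Remark 2.1.** With constraints, relaxation does not remove the obstruction. Take $p=2$, $m=1$, $F_1=0$ and $F_2$ the indicator of $\{0\}$. The solution $0$ is regular. A direct computation gives

$$|s^+|_\Lambda^2=\langle s^+,s\rangle_\Lambda=\frac{\Lambda_1}{\Lambda_1+\Lambda_2}|s|_\Lambda^2,$$

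where the inner product is that of $|\cdot|_\Lambda$. So $s^+$ is already the best point on the line through $s$ and $s^+$.

## 3 Alternating scalings

### 3.1 A quadratic case

Let $F(y)=\frac12\langle y,Hy\rangle$ with $H\succ0$ block-diagonal, and take $\Lambda=tH$. Then $\tilde y=(ty+H^{-1}u)/(1+t)$ and $\tilde u=H\tilde y$. The two projections remove $H^{-1}u$ and $Hy$ respectively, so

$$y^+=\frac t{1+t}\,y,\qquad u^+=\frac1{1+t}\,u.\tag{5}$$

For a fixed $t$, the best choice is $t=1$, with the rate $1/2$ of [LM07]. But two iterations with parameters $t$ and $1/t$ multiply both errors by $t/(1+t)^2$. Among such pairs the balanced choice is the worst, and the factor tends to zero as $t\to\infty$.

### 3.2 Zero and infinite curvatures

We now extend (5) to curvatures that may be zero or infinite, and are known only approximately. For $\tau\ge1$ and $\theta\in[0,1]$, let $\varphi_\tau(\theta)$ be the projection of $(1-\theta)/\theta\in[0,\infty]$ on $[\tau^{-4},\tau^4]$. We apply $\varphi_\tau$ to symmetric matrices through their eigenvalues.

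**Lemma 3.1.** *Let $0$ be a solution. Let $B$ be any symmetric block-diagonal matrix with $0\preceq B\preceq I$ that satisfies (4), and put $M=\varphi_\tau(B)$. Consider one iteration with $\Lambda=tM$, $t\in\{\tau,1/\tau\}$, and write $a=\|y\|_M$, $b=\|u\|_{M^{-1}}$. Then*

$$\sqrt\gamma\,\|s\|\le a+b\le2\tau^2\|s\|,\qquad\|\tilde s\|\le2\tau^3(a+b).\tag{6}$$

*If moreover $\|\tilde y-B\tilde s\|\le\beta\tau^{-7}\|\tilde s\|$, then*

$$a^+\le\frac t{1+t}\,a+\frac C\tau(a+b),\qquad b^+\le\frac1{1+t}\,b+\frac C\tau(a+b),\tag{7}$$

*where $C$ depends only on $\beta$ and $\gamma$.*

*Proof.* Comparing eigenvalues gives $M\succeq I-B$ and $M^{-1}\succeq B$. By (4),

$$\|y\|_M^2\ge\gamma\|y\|^2\ \text{ on }\mathcal A,\qquad\|u\|_{M^{-1}}^2\ge\gamma\|u\|^2\ \text{ on }\mathcal A^\perp.\tag{8}$$

This and the bounds on $M$ give the first part of (6). The second follows from (2), since $|s|_\Lambda\le\sqrt\tau(a+b)$ and $\Lambda$ has its spectrum in $[\tau^{-5},\tau^5]$.

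Let $\Pi$ be the orthogonal projector on $M^{1/2}\mathcal A$. Then $\Pi'=I-\Pi$ projects on $M^{-1/2}\mathcal A^\perp$. Put $\hat y=M^{1/2}y$, $\hat u=M^{-1/2}u$, and

$$e=\tilde y-B\tilde s,\qquad N=I-B+tBM,\qquad W=tBMN^{-1}.$$

The matrices $B,M,N,W$ commute, and $0\preceq W\preceq I$. Eliminating $\tilde u$ gives $N\tilde y=B(u+tMy)+e$. Hence

$$\begin{aligned}\hat y^+&=\Pi W(\hat y+\hat u/t)+\Pi M^{1/2}N^{-1}e,\\ \hat u^+&=\Pi'(I-W)(\hat u+t\hat y)-t\,\Pi'M^{1/2}N^{-1}e.\end{aligned}\tag{9}$$

On a common eigenvector where $M$ equals $\mu$, the matrix $N$ is at least $\min(1,t\mu)$. Therefore $\max(1,t)\|M^{1/2}N^{-1}\|\le\tau^3$. By (6), each term containing $e$ has norm at most $2\beta(a+b)/\tau$.

Let $E_-$ and $E_+$ be the spectral projectors of $B$ on which $(1-\theta)/\theta$ is below $\tau^{-4}$ and above $\tau^4$ respectively. On the remaining eigenvectors, $W=t/(1+t)$. Thus

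$$W=\frac t{1+t}I+X_--X_+,\qquad0\preceq X_\pm\preceq E_\pm.$$

Since $M=\tau^{\pm4}I$ on the range of $E_\pm$, (8) gives $\|E_-\Pi\|\le\sigma$ and $\|E_+\Pi'\|\le\sigma$, where $\sigma=\tau^{-2}/\sqrt\gamma$. Consequently

$$\|\Pi W\Pi'\|\le2\sigma,\qquad\|\Pi W\Pi\|\le\frac t{1+t}+\sigma^2,\qquad\|\Pi'(I-W)\Pi'\|\le\frac1{1+t}+\sigma^2.$$

Insert these bounds in (9) and use $\max(t,1/t)=\tau$. □

When (7) holds for $t=\tau$ and then for $t=1/\tau$, the two iterations multiply $a+b$ by $O(1/\tau)$.

## 4 An adaptive rule

### 4.1 Algorithm

To use Lemma 3.1 we must estimate $B$, although we are not free to choose the points where $P$ is evaluated. We do it with $m+2$ iterations whose scalings are moderate and random. In a *random iteration*, the $\Lambda_i$ are drawn independently and uniformly from

$$\mathcal K=\{X\in\mathbb R^{m\times m}:X=X^\top,\ \|X-I\|_F\le1/2\}.$$

> **Algorithm 2. SALA with alternating scaling**
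>
> **Require:** an initial state and an integer $K\ge3$. For epochs $j=1,2,\dots$:
>
> 1. Iterate with $\Lambda=I$ until an iteration gives $r:=\|d\|\le2^{-j}$. If $r=0$, stop.
> 2. Perform two random iterations, numbered $0$ and $1$, and put $\rho=\|d^1\|$. If $\rho\le r^{3/2}$, go to the next epoch.
> 3. Perform $m$ more random iterations, numbered $2,\dots,m+1$. For each $i$, form the $m\times m$ matrices
> $$D_i=[\tilde s_i^l-\tilde s_i^1]_{l=2}^{m+1},\qquad Y_i=[\tilde y_i^l-\tilde y_i^1]_{l=2}^{m+1}.$$
> Let $\hat B_i$ be the symmetric part of $Y_iD_i^\dagger$, with its eigenvalues projected on $[0,1]$. Put $\tau=\max(1,\rho^{-1/12})$ and $M_i=\varphi_\tau(\hat B_i)$.
> 4. Perform $2K$ iterations, alternately with $\Lambda=\tau M$ and $\Lambda=M/\tau$. Leave this step early if the state is farther than $\sqrt\rho$ from where the step began.

Here $\dagger$ denotes the pseudoinverse. Every iteration is Algorithm 1 applied to the previous output. No iterate is rejected, averaged or extrapolated. We write $s^k$ for the state after $k$ iterations, and keep it constant if the algorithm stops.

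### 4.2 Global convergence

**Theorem 4.1.** *If a solution exists, then $s^k$ converges to a solution, for every initial state and every outcome of the random draws.*

*Proof.* Step 1 is finite, and leaves a state with $\|w\|\le r\le2^{-j}$. If $r=0$ that state is a solution. Assume that this never happens, and let $C$ denote constants depending only on $m$ and $K$.

By (1) with $\ell=2$, a random iteration moves the state by at most $4\|w\|$, and so multiplies $\|w\|$ by at most 5. Steps 2 and 3 therefore move the state by at most $Cr$ in total. Also $\rho\le Cr$, and step 4 begins with $\|w\|\le C\rho$.

Each iteration of step 4 starts within $\sqrt\rho$ of that point, hence with $\|w\|\le C\sqrt\rho$. By (1) with $\ell=\tau^5$, it moves the state by at most $C\tau^5\sqrt\rho\le C\rho^{1/12}$.

The moves made in steps 2–4 of epoch $j$ thus have total length at most $C2^{-j/12}$. The iterations of step 1 do not increase the distance to any solution. So for every solution $s^*$,

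$$\|s^{k+1}-s^*\|\le\|s^k-s^*\|+\epsilon_k,\qquad\sum_k\epsilon_k<\infty,$$

and $\|s^k-s^*\|$ converges. The states at the end of step 1 are bounded and their residuals tend to zero. One of their cluster points is a solution, and the distance to it must tend to zero. □

## 5 Order of convergence

In this section $s^*=0$ is regular, with derivative $B$. The positive constants $c,C$ may depend on the problem and on $K$, but not on the epoch.

### 5.1 Random scalings reach every subproblem

Put $\bar w=(B-\Pi_{\mathcal A})s$, so that $\bar w_i=B_iv-(I-B_i)y_i$.

The matrix $I-B+B\Lambda$ is invertible for every $\Lambda\succ0$. Indeed, if it annihilates $d$, then $x=d-\Lambda d$ satisfies $Bx=d$ and $(I-B)x=-\Lambda d$. This gives $0\le\langle Bx,(I-B)x\rangle=-\|d\|_\Lambda^2$.

The *linearized iteration* is Algorithm 1 with $d$ replaced by

$$\bar d_i=(I-B_i+B_i\Lambda_i)^{-1}\bar w_i.$$

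Let $R(\Lambda)s$, with blocks $R_i(\Lambda)s$, be the value of $\bar w$ after this iteration. By (2) and (3), the true iteration satisfies, uniformly for $\Lambda\in\mathcal K^p$,

$$d=\bar d+O(\|s\|^2),\qquad\bar w^+=R(\Lambda)s+O(\|s\|^2).\tag{10}$$

By (4), we can fix an index $i_0$ with $B_{i_0}\ne0$. The next lemma shows that a residual spreads to all subproblems in one iteration. This is why the order will not depend on $p$.

**Lemma 5.1.** *For all $s$ and all $i$,*

$$\max_{\Lambda\in\mathcal K^p}\|R_i(\Lambda)s\|\ \ge\ c\Big(\max_{\Lambda\in\mathcal K^p}\|R(\Lambda)s\|+\|\bar w_{i_0}\|\Big).$$

*Proof.* Both sides are seminorms in $s$, so it suffices to compare their kernels. Suppose that $R_i(\Lambda)s=0$ on $\mathcal K^p$. This rational identity then holds for all positive definite scalings.

In the linearized iteration, write $e_j=y_j^+-y_j=\bar d_j-\Lambda_j^{-1}\zeta$. The definitions give two expressions:

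$$R_j(\Lambda)s=\bar w_j-(I-B_j)e_j-B_j\zeta=B_j\Lambda_je_j+(I-B_j)\Lambda_j^{-1}\zeta.\tag{11}$$

Fix $\Lambda_i$ such that $(I-B_i)\Lambda_i^{-1}-B_i$ is invertible. Such matrices are dense, because the determinant is rational and is nonzero at some multiple of $I$. The first expression, for $j=i$, shows that $\zeta$ does not depend on the other scalings.

For $j\ne i$, the vector $e_j$ then depends only on $\Lambda_j$. Since $\sum_je_j=0$, it is constant. By the first expression, $R_j(\Lambda)s$ is constant too. Replacing $\Lambda_j$ with $\lambda\Lambda_j$ in the second expression shows that both of its terms vanish. By density, $R(\Lambda)s=0$ for all $\Lambda$.

Since $B-\Pi_{\mathcal A}$ is invertible, the linearized iteration always sends $s$ to $0$. Thus $e_j=-y_j$ and $\zeta=v$. The same rescaling in (11) now gives

$$B_j\Lambda_jy_j=0,\qquad(I-B_j)\Lambda_j^{-1}v=0\qquad\text{for all }j\text{ and all }\Lambda_j\succ0.$$

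The images of a nonzero vector under positive definite matrices span $\mathbb R^m$. If $v\ne0$, we would get $B=I$, contrary to (4). Hence $v=0$. Likewise $y_{i_0}=0$, and so $\bar w_{i_0}=0$. □

### 5.2 Accuracy of the secant estimates

We use the Remez inequality of Brudnyi and Ganzburg [BG73]. If $\xi$ is uniform on a convex body in $\mathbb R^N$ and $Q$ is a polynomial of degree at most $D$, then

$$\operatorname{Prob}\big(|Q(\xi)|<\epsilon\max|Q|\big)\le4N\epsilon^{1/D}.\tag{12}$$

With a different constant, this extends to vectors of rational functions of bounded degree that have a fixed common denominator without zeros on the body.

**Lemma 5.2.** *Almost surely, $\|\hat B-B\|\le C\rho^{3/4}$ in every sufficiently late epoch that reaches step 3.*

*Proof.* In this proof $s^l$ is the state before random iteration $l$ of the epoch. By Theorem 4.1, late epochs take place near $0$. By Lemma 1.1,

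$$\|s^0\|\le Cr,\qquad c\rho\le\|\bar w^1\|,\qquad\|s^l\|+\|\tilde s^l\|\le C\rho\quad(1\le l\le m+1).$$

For $l\ge2$, choose from the past a unit vector $a_i^l$ orthogonal to the $l-2$ columns of $D_i$ already computed. Conditionally on the past, consider the following functions of the scaling at iteration $l$:

$$R_i(\Lambda)s^l,\qquad h_i^l(\Lambda)=\big\langle a_i^l,\ s_i^l-\tilde s_i^1+(I-\Lambda_i)(I-B_i+B_i\Lambda_i)^{-1}\bar w_i^l\big\rangle.$$

The derivative of $h_i^l$ at $\Lambda_i=I$ in a symmetric direction $X$ is $-\langle a_i^l,X\bar w_i^l\rangle$. So $h_i^l$ is nonconstant when $\bar w_i^l\ne0$. By homogeneity and compactness, its oscillation, and hence its maximum modulus, is at least $c\|\bar w_i^l\|$.

Put $\epsilon=r^{1/(4m(m+2))}$. By (12), the probability that one of these functions has norm below $\epsilon$ times its maximum is at most $C\epsilon^{1/D}$. Since $r\le2^{-j}$, these probabilities are summable over the epochs. Almost surely, no such event occurs in late epochs.

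Consider a late epoch that reaches step 3. Then $r^2<\rho^{4/3}$, so all the remainders in (10) are $O(\rho^{4/3})$. They are negligible against $\epsilon^{m+2}\rho\ge c\rho^{5/4}$.

We have $\max_\Lambda\|R(\Lambda)s^0\|\ge\|\bar w^1\|-Cr^2\ge c\rho$. The first term in Lemma 5.1 therefore gives $\|\bar w_i^1\|\ge c\epsilon\rho$ for all $i$. Its second term then gives, by induction,

$$\|\bar w_i^l\|\ge c\epsilon^l\rho\qquad(1\le l\le m+1,\ 1\le i\le p).$$

Since $\langle a_i^l,\tilde s_i^l-\tilde s_i^1\rangle=h_i^l+O(\rho^2)$, each column of $D_i$ is at distance at least $c\epsilon^{m+2}\rho$ from the span of the preceding ones. Thus

$$|\det D_i|\ge c\,r^{1/4}\rho^m\ge c\rho^{m+1/4}.$$

Together with $\|D_i\|\le C\rho$, this gives $\|D_i^{-1}\|\le C\rho^{-5/4}$. By (3), $Y_i=B_iD_i+O(\rho^2)$, so $Y_iD_i^{-1}=B_i+O(\rho^{3/4})$. Finally, $\hat B_i$ is the Frobenius projection of this matrix on a convex set containing $B_i$. □

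### 5.3 The main result

**Theorem 5.1.** *Suppose that the problem has a regular solution $s^*$, and put*

$$q=\Big(\frac{K+10}{12}\Big)^{1/(m+3+2K)}>1.$$

*For every initial state, almost surely, there is $c>0$ such that the iterates of Algorithm 2 satisfy*

$$\|s^k-s^*\|\le\exp(-c\,q^k)\qquad\text{for all large }k.$$

*For $K=3+\lfloor m/\ln(m+1)\rfloor$, we have $\ln q\sim(\ln m)/m$ as $m\to\infty$.*

*Proof.* We may assume that the algorithm does not stop. Consider a late epoch. If it ends in step 2, its final state satisfies $\|s\|\le C\rho\le Cr^{3/2}$.

Otherwise Lemma 5.2 applies. Then $\rho=\tau^{-12}$, and $\hat B$ satisfies (4) with constant $\gamma/2$. We use Lemma 3.1 with $\hat B$. At the start of step 4, (6) gives $a+b\le\Sigma:=C\tau^2\rho$.

As long as $a+b\le2\Sigma$, we have $\|\tilde s\|\le C\tau^5\rho=C\tau^{-7}$. Therefore

$$\|\tilde y-\hat B\tilde s\|\le C\big(\rho^{3/4}+\|\tilde s\|\big)\|\tilde s\|\le C\tau^{-7}\|\tilde s\|,$$

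and (7) holds. One iteration multiplies $a+b$ by at most $1+C/\tau\le2$, and a pair multiplies it by at most $C/\tau\le1$. The bound $2\Sigma$ thus persists.

All states of step 4 are within $C\rho^{5/6}$ of $0$, so there is no early exit. With $g=(K+10)/12$, the final state satisfies

$$\|s\|\le C\tau^{2-K}\rho=C\rho^g\le Cr^g.$$

In both cases the final residual is below $r/2\le2^{-j-1}$, so the next step 1 takes a single iteration. A late epoch therefore has length $n_j=3$ or $n_j=m+3+2K$. Since $\ln q\le(K-2)/(24K)$, we have $q^3<3/2$. In both cases the successive values of $r$ satisfy

$$r_{j+1}\le C\,r_j^{\,q^{n_j}}.$$

For a large constant $C'$, this implies $C'r_{j+1}\le(C'r_j)^{q^{n_j}}$. Iterate from an epoch where $C'r_j<1$. The epoch lengths are bounded, and every state of epoch $j$ is within $Cr_j^{5/6}$ of $0$, so the error bound follows. The last assertion is read off the formula for $q$. □

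Accuracy $\varepsilon$ is thus reached after $\ln\ln(1/\varepsilon)/\ln q+O(1)$ iterations. Only the additive term depends on $p$, on the problem and on the draws.

## 6 A bound for all parallel decomposition methods

A *parallel decomposition method* works in rounds. In each round it chooses, simultaneously for all $i$, either a point $y_i$, or a matrix $\Lambda_i\succeq0$ and a vector $z_i$. In the second case,

$$y_i=\arg\min\ F_i+\tfrac12\|\cdot\|_{\Lambda_i}^2-\langle z_i,\cdot\rangle.$$

It then receives $y_i$, $F_i(y_i)$ and $\nabla F_i(y_i)$. Its choices, and its estimate $\hat y^k$ after $k$ rounds, are arbitrary measurable functions of the earlier answers and of a random seed.

This class contains decomposition by prices, decomposition by allocations, SALA with any scaling rule, and their quasi-Newton accelerations.

**Theorem 6.1.** *Let $m\ge1$, $p\ge2$, and*

$$\kappa=m-\lfloor m/p\rfloor,\qquad\bar q=(2\kappa+2)^{1/\kappa}.$$

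*For every parallel decomposition method there are functions $F_i$ with Lipschitz Hessians, $\frac12I\preceq\nabla^2F_i\preceq2I$, such that with probability at least $1/2$,*

$$\|\hat y^k-y^*\|\ge\exp(-C\bar q^{\,k})\qquad\text{for all }k.$$

*The constant $C$ depends only on $m$ and $p$.*

These problems have regular solutions. Since $\kappa\ge m(1-1/p)$, the ratio $\ln\bar q/\ln q$ is bounded by an absolute constant for the choice of $K$ in Theorem 5.1. It tends to 1 as $m,p\to\infty$.

In the rest of this section, constants depend only on $m$ and $p$.

### 6.1 A random problem

Let $\rho_0$ be small and $\rho_{n+1}=\rho_n^{2\kappa+2}$. Fix a unit vector $\mathbf e\in\mathbb R^m$ and a smooth function $\chi$, equal to 1 on the ball of radius $1/2$ and to 0 outside the ball of radius $3/4$.

Start from $F_i^{(0)}=\frac12\|\cdot\|^2$, and let $y^{(n)}$ minimize $F^{(n)}$ on $\mathcal A$. At stage $n$, use the coordinates $x_i=y_i-y_i^{(n)}+\rho_n\mathbf e$ and set

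$$F_i^{(n+1)}(y_i)=F_i^{(n)}(y_i)+\frac{\rho_n}2\,\chi\Big(\frac{y_i-y_i^{(n)}}{\rho_n}\Big)\langle x_i,X_ix_i\rangle.\tag{13}$$

The matrices $X_i$ are drawn afresh at each stage, independently and uniformly from the Frobenius unit ball of symmetric matrices.

The added term has first, second and third derivatives of sizes $O(\rho_n^2)$, $O(\rho_n)$ and $O(1)$. All Hessians are therefore $I+O(\rho_0)$, and $\|y^{(n+1)}-y^{(n)}\|\le C\rho_n^2$.

By induction, $F_i^{(n+1)}$ is quadratic on the ball of radius $\rho_n/2$ around $y_i^{(n)}$, which contains the supports of all later terms. At any point, at most one term has a nonzero third derivative. The limits $F_i$ thus have the properties required in Theorem 6.1, and $\|y^*-y^{(n)}\|\le C\rho_n^2$.

Fix the seed of the method. Say that stage $n$ *succeeds* if, when the method runs on $F^{(n+1)}$, the following points are at distance at least $\rho_{n+1}$ from $y_i^{(n+1)}$ for every $i$:

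- those returned by subproblem $i$ in the first $(n+1)\kappa$ rounds;
- the estimates $\hat y_i^k$ for $n\kappa\le k<(n+1)\kappa$.

In that case, later terms do not affect these rounds.

Condition on the earlier stages, assume that they succeeded, and write $\rho=\rho_n$. The first $n\kappa$ rounds do not depend on $X_1,\dots,X_p$. Number the next rounds $1,\dots,\kappa$.

In the coordinates of (13), let $x^*$ represent $y^{(n+1)}$. Let $U_j^l$ be the orthogonal complement of the first $l$ points returned by subproblem $j$ during this stage, and put

$$\delta_j^l=\|\Pi_{U_j^l}x_j^*\|.$$

We have $\delta_j^0\ge\rho/2$.

### 6.2 What the answers leave undetermined

**Lemma 6.1.** *Let $i\ne j$ and $0\le l<\kappa$. Let a unit vector $a$ and a number $\alpha$ be measurable functions of the matrices other than $X_j$ and of the answers in the first $l$ rounds. Then*

$$\operatorname{Prob}\Big(\|\Pi_{U_j^l}a\|\ge1/m\ \text{ and }\ |\langle a,x_i^*\rangle-\alpha|<\rho^2\delta_j^l\Big)\le C\rho.$$

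*Proof.* Fix the other matrices, and call $X_j$ *bad* if the event occurs. The value and gradient of (13) at $x$ depend on $X_j$ only through $X_jx$. So matrices that agree on the first $h$ returned points produce the same first $h$ rounds.

With $U=U_j^h$, such a class consists of the matrices $X^0+Z$, where $\Pi_UX^0\Pi_U=0$. Here $Z$ ranges over a centered Frobenius ball $\Omega$, of radius at most 1, of symmetric matrices supported on $U$.

We show by downward induction on $h\le l$ that the bad part of every class has Lebesgue measure at most $C\rho$ in $\Omega$. The case $h=0$ is the lemma.

*The case $h=l$.* Here $a$ and $\alpha$ are fixed, and we may assume $\|\Pi_Ua\|\ge1/m$. The minimizers lie in the region where the problem is quadratic. Let $\Gamma=\Pi_{\mathcal A}+O(\rho_0)$ be the inverse on $\mathcal A$ of its compressed Hessian at $Z=0$. The optimality conditions give

$$x_{i'}^*(Z)=x_{i'}^*(0)-\rho\,\Gamma_{i'j}Zx_j^*(Z)\qquad\text{for every }i'.$$

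Put $b=\Pi_Ux_j^*(0)$. Taking $i'=j$ gives $\Pi_Ux_j^*(Z)=b+O(\rho\|b\|)$. If $b=0$, no matrix is bad. Otherwise, taking $i'=i$ shows that a bad $Z$ satisfies

$$\big|\langle\Pi_U\Gamma_{ij}^\top a,\ Zb/\|b\|\rangle-\alpha'\big|\le C\rho$$

for a fixed number $\alpha'$. Since $\Gamma_{ij}=-I/p+O(\rho_0)$, we have $\|\Pi_U\Gamma_{ij}^\top a\|\ge1/(2mp)$. The bad matrices thus lie in a slab of width $C\rho$.

*The case $h<l$.* Let $x(Z)$ be the next point returned by subproblem $j$. Strong convexity and (13) give

$$\|x(Z)-x(Z')\|\le C\rho\,\|Z-Z'\|_F\,\|\Pi_Ux(Z)\|.$$

If $\Pi_Ux(Z)$ vanishes for one $Z$, it does for all. The class is then unchanged and the induction hypothesis applies.

Otherwise the direction $e(Z)=\Pi_Ux(Z)/\|\Pi_Ux(Z)\|$ is $C\rho$-Lipschitz. Let $O(Z)$ be the plane rotation of $U$ that takes $e(0)$ to $e(Z)$, and define

$$\Psi(Z)=O(Z)^\top Z\,O(Z).$$

The map $\Psi$ sends $\Omega$ into itself and differs from the identity by a $C\rho$-Lipschitz map. It is therefore injective, with a 2-Lipschitz inverse.

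The class of $Z$ after round $h+1$ is $\{Z'\in\Omega:Z'e(Z)=Ze(Z)\}$. The rotation $O$ is constant on it. So $\Psi$ maps it isometrically onto the slice

$$\{Y\in\Omega:Ye(0)=\Psi(Z)e(0)\}.$$

These slices are parallel, and distinct classes have distinct images. By induction, the image of the bad set has measure at most $C\rho$ in each slice. Fubini's theorem and the Lipschitz bound on $\Psi^{-1}$ complete the step. □

### 6.3 Proof of Theorem 6.1

Because the calls of a round are simultaneous, the point returned by subproblem $i$ in round $l+1$ is determined by $X_i$ and the first $l$ rounds. We may therefore apply Lemma 6.1, for all $i\ne j$, with the following choices.

(a) For $l\le\kappa-2$, take $\alpha=0$ and a unit vector $a\in U_i^{l+1}$ maximizing $\|\Pi_{U_j^l}a\|$.

(b) For $l\le\kappa-1$, take a unit vector $a\in U_j^l$ and $\alpha=\langle a,x\rangle$. Here $x$ is either the point returned by subproblem $i$ in round $l+1$, or block $i$ of the estimate after round $l$.

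With probability at least $1-C\rho$, none of the corresponding events occurs. We show that stage $n$ then succeeds.

Each $U_j^{\kappa-1}$ has dimension at least $\lfloor m/p\rfloor+1>m/p$. Orthonormal bases of these spaces thus contain at least $m+1$ vectors in total. The Gram matrix of $m+1$ of them is singular, so it has an off-diagonal entry of modulus at least $1/m$. The two vectors concerned belong to different subproblems $j$ and $j'$.

Since the spaces $U^l$ decrease with $l$, choice (a) applies to this pair at every round. It gives

$$\delta_j^{l+1}\ge\rho^2\delta_{j'}^l,\qquad\delta_{j'}^{l+1}\ge\rho^2\delta_j^l\qquad(l\le\kappa-2).$$

Hence $\delta_j^l$ and $\delta_{j'}^l$ are at least $\rho^{2l+1}/2$ for $l<\kappa$.

Every index $i$ differs from $j$ or from $j'$. By (b), all points and estimates of the stage are at distance at least $\rho^{2\kappa+1}/2\ge\rho_{n+1}$ from $x_i^*$. The points of earlier stages are at distance at least $\rho-C\rho^2$. So stage $n$ succeeds.

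Choose $\rho_0$ with $C\sum_n\rho_n\le1/2$. With probability at least $1/2$, all stages succeed. For $n\kappa\le k<(n+1)\kappa$ we then have

$$\|\hat y^k-y^*\|\ge\rho_{n+1}-C\rho_{n+1}^2\ge\tfrac12\,\rho_0^{(2\kappa+2)^{n+1}}\ge\exp(-C\bar q^{\,k}).$$

This holds for every seed. By Fubini's theorem, some fixed problem satisfies the bound with probability at least $1/2$ over the seed. □

**Remark 6.1.** The results are asymptotic. We give no bound on the number of iterations before the superlinear regime begins, and at solutions that are not regular we prove only convergence. The exponents in Algorithm 2 were chosen to keep the proofs short, and $q$ is far below $\bar q$ for small $m$. The scalings become very ill-conditioned, and we have not tested the method in floating-point arithmetic.
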